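# The Stable Rank of a Two-layer ReLU Network Trained on Nearly-orthogonal Data Equals One Plus Its Test Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent biases two-layer networks toward weight matrices of low stable rank, and low rank is often proposed as a reason why networks generalize. On nearly-orthogonal data, however, leaky ReLU networks reach stable rank one whatever the labels are, and for ReLU networks the known general result is a constant upper bound. We show that, as the sample size grows, the stable rank of a ReLU network is one plus its test error. For centered nearly-orthogonal distributions with arbitrary labels, and an initialization that is not too small, the stable rank of the weight update equals one plus an explicit test loss over a long phase of training. This gives a generalization bound that is computed without any data. Under a margin condition the identity holds for all later time, and the test loss becomes the test error in the limit. The same mechanism identifies, from one training run, almost all the examples that would be misclassified if they were left out. For leaky ReLU networks we prove the opposite: no function of the limiting weights can distinguish test error $0$ from test error $1/2$.

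## 1 Introduction

Implicit bias is studied in the hope that the properties which training favors will explain generalization. Low rank is a leading candidate. In experiments, weight spectra predict test accuracy (Martin et al., 2021), and networks fitted to random labels have higher rank than networks fitted to true labels (Yunis et al., 2024).

The theory is most complete for two-layer networks on nearly-orthogonal data. For leaky ReLU, gradient flow finds weights of rank at most two (Frei et al., 2023a). Kou, Chen and Gu (2023a) proved that gradient descent drives the stable rank of the weights of each class to $1$ for leaky ReLU. For ReLU they obtained a constant upper bound, and a value close to $2$ on exactly orthogonal inputs. The general bounds hold equally for random and informative labels, so they leave a basic question unanswered:

<p align="center"><i>What determines the stable rank of a trained ReLU network, and what does it say about generalization?</i></p>

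We answer it in the model of Kou et al. (2023a). Let $W_j$ be the weights of the neurons assigned to class $j$, and let $\mathrm{sr}$ denote stable rank. Our results are asymptotic in the sample size.

- **ReLU networks during training.** Over a long phase in which the network interpolates the data, $\mathrm{sr}(W_j^{(t)}-W_j^{(0)})-1$ equals the test loss on class $j$, for an explicit loss that dominates the zero-one loss. No model for the labels is needed.
- **ReLU networks in the limit.** Under a margin condition, as $t\to\infty$,
$$\mathrm{sr}(W_j^{(t)})=1+\text{test error on class } j+o(1).$$
For example, on a Gaussian mixture with 10% flipped labels the stable rank is $1.1$. The final activation pattern also identifies the leave-one-out errors.
- **Leaky ReLU networks.** There are two distributions with test errors $0$ and $1/2$ whose limiting weights have asymptotically the same law. With ReLU, the same distributions give stable ranks $1$ and $3/2$.

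The reason is that a ReLU neuron receives no gradient from an example on which it is inactive. Random initialization therefore holds each example out from half of the neurons of its class. These neurons switch on later only if they learn to recognize the example from the other data, and the stable rank counts the examples on which they fail.

## 2 Related Work

**Implicit bias in neural networks.** Once it separates the data, gradient flow on a homogeneous network converges in direction to a KKT point of the margin problem (Lyu and Li, 2020; Ji and Telgarsky, 2020). Schechtman and Schreuder (2025) characterize the limit points of nonsmooth gradient descent. Timor et al. (2023) study when ReLU networks minimize rank. For ReLU regression, Town et al. (2026) analyze orthogonal data and Lai et al. (2026) analyze high-dimensional data. None of these works identifies the rank with the test error.

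**Benign overfitting.** Two-layer networks can interpolate high-dimensional noisy data and still generalize (Cao et al., 2022; Kou et al., 2023b; Xu and Gu, 2023). For leaky ReLU, Frei et al. (2023b) show that the learned classifier resembles a uniform average of the signed examples. Our description of the test output has the same form.

**Estimating generalization from a trained model.** Stable rank appears in norm-based bounds (Neyshabur et al., 2018) and has been used as a regularizer (Sanyal et al., 2020). Collins et al. (2018) and Loftus (2026) detect memorization empirically, from activations and from spectra respectively. On the negative side, Bartlett and Long (2021) show that model-dependent bounds must sometimes be loose for least-norm linear interpolation. Our mechanism is an implicit form of out-of-bag estimation (Breiman, 1996). Olson et al. (2018) proposed viewing a network as an ensemble of this kind, and the leave-one-out notion of memorization is due to Feldman (2020).

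## 3 Preliminaries

**Notation.** Write $\mathrm{sr}(A)=\|A\|_F^2/\|A\|_2^2$, $z^+=\max\{z,0\}$, $|v|_n=\|v\|_2/\sqrt n$ and $\mathrm{avg}_r=\frac1m\sum_{r=1}^m$. Let $\Phi$ be the standard normal distribution function. The distribution, dimension and hyperparameters may all depend on the sample size $n$. The terms $o(1)$, $o_P(1)$ and "with high probability" refer to $n\to\infty$. Constants $C$ do not depend on $n$ or on time.

**Two-layer network.** The network is $f(W,x)=F_{+1}(W_{+1},x)-F_{-1}(W_{-1},x)$, where
$$F_j(W_j,x)=\mathrm{avg}_r\,\sigma(\langle w_{j,r},x\rangle)$$
and $W_j\in\mathbb R^{m\times d}$ has rows $w_{j,r}$. Unless stated otherwise, $\sigma(z)=z^+$ and $\sigma'(0)=1$. The test error on class $j$ is $\mathrm{Err}_j(W)=\mathbb P(yf(W,x)\le0\mid y=j)$ for a fresh example $(x,y)$.

**Gradient descent.** The entries of $W^{(0)}$ are i.i.d. $N(0,\sigma_0^2)$. We run gradient descent with step size $\eta>0$ on the average logistic loss. With $\theta=\eta/(nm)$, the update is
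$$w_{j,r}^{(t+1)}=w_{j,r}^{(t)}+\sum_{i=1}^n\alpha_i^{(t)}\sigma'(\langle w_{j,r}^{(t)},x_i\rangle)\,jy_ix_i,\qquad \alpha_i^{(t)}=\frac{\theta}{1+e^{q_i^{(t)}}},$$
where $q_i^{(t)}=y_if(W^{(t)},x_i)$.

**Data.** Let $(x_i,y_i)_{i\le 2n}$ be i.i.d. from $\mathcal D$, with both class probabilities bounded away from zero. The first $n$ examples are the training set. The others are used only in the analysis. Let $E=(\langle x_i,x_k\rangle)_{i,k\le2n}-\mathrm{Id}$.

**Condition 3.1 (Near-orthogonality and hyperparameters).** For a deterministic $p$, $\max_{i,k}|E_{ik}|\le p$ with high probability. Moreover,
$$np/\sigma_0\to0,\qquad \sigma_0\le1,\qquad \eta\le nm,\qquad m/\log n\to\infty,\qquad m\le e^n .$$

The next condition fixes the scale $\lambda$ of the correlations and centers the data.

**Condition 3.2 (Scale and centering).** There are a deterministic $\lambda\in(0,np]$ and functions $K(x,x')$ and $\omega(x)\ge1$ such that:

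- (a) $|K(x,x')|\le\omega(x)\omega(x')$ and $\mathbb E\,\omega^4=O(1)$.
- (b) With $K_{ik}=K(x_i,x_k)$, the matrix $N=E/\lambda-K/n$ satisfies $\|N\|_2\log n=o_P(1)$.
- (c) $\mathbb E\big|\mathbb E[K(x,x')\mid x]\big|\to0$ for independent $x,x'$.

The functions may also depend on latent variables drawn with each example, which we regard as part of $x$ when conditioning. Define the *score* of an example by
$$s=s_y(x),\qquad s_j(x)=\mathbb E[K(x,x')\mathbb 1\{y'=j\}\mid x].$$
It measures the correlation of the example with the mean of its class. For the limit $t\to\infty$ we also require that few scores are near zero. Negative scores are allowed.

**Condition 3.3 (Margin).** For all sufficiently small fixed $\delta>0$,
$$\limsup_n\mathbb E[\omega\,\mathbb 1\{|s|\le\delta\omega\}]\le\delta/6 .$$

The following examples are verified in Appendix A.

**Example 3.4 (Arbitrary centered data).** Suppose that $\|x\|_2=1$, $\mathbb Ex=0$ and $\mathbb P(|\langle x,x'\rangle|>p)\le p^2$, with $np=o(\sigma_0)$. Then the requirements on the data in Conditions 3.1 and 3.2 hold with $\lambda=np$ and $\omega=1$.

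**Example 3.5 (Arbitrary signal plus noise).** Let $x=\mu z+\xi$, where $\mu>0$. Here $(z,y)$ has any fixed law with $z$ centered, sub-Gaussian and supported on a fixed number of coordinates, and $\xi\sim N(0,\mathrm{Id}/d)$ is independent. Suppose that
$$n\mu^2\log n+n\sqrt{\log n/d}=o(\sigma_0),\qquad n\mu^4d/\log^2n\to\infty .$$
The second requirement is the usual benign overfitting threshold up to logarithms. Then the requirements on the data in Conditions 3.1 and 3.2 hold with $\lambda=n\mu^2$, and $s=\frac12y\langle z,\mathbb E[yz]\rangle$. Condition 3.3 holds if $z$ is bounded and $\mathbb P(|s|\le\delta)=o(\delta)$ as $\delta\to0$.

## 4 Main Results

Define the rescaled time
$$T(t)=\lambda\tau_t/\sigma_0,\qquad \tau_t=\log(1+\theta t),$$
and the loss
$$\psi(z)=\int_0^1\frac{2a}{\Phi(az^+)}\,da-1 .$$
This loss is Lipschitz, equals $1$ for $z\le0$, and decreases to $0$ as $z\to\infty$.

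**Theorem 4.1 (ReLU Networks during Training).** *Assume Conditions 3.1 and 3.2, and fix $0<\underline T<\overline T<\infty$. The following hold for both classes $j$, uniformly over all $t$ with $\underline T\le T(t)\le\overline T$.*

- *With high probability, the training error is zero.*
- *The stable rank is one plus the test loss:*
$$\mathrm{sr}(W_j^{(t)}-W_j^{(0)})=1+\mathbb E_{(x,y)}\Big[\psi\big(yf(W^{(t)},x)/\sigma_0\big)\,\Big|\,y=j\Big]+o_P(1).\tag{4.1}$$
- *Consequently, $\mathrm{Err}_j(W^{(t)})\le\mathrm{sr}(W_j^{(t)}-W_j^{(0)})-1+o_P(1)$.*

*In addition, $\limsup_{t\to\infty}\mathrm{sr}(W_j^{(t)})\le2+o_P(1)$.*

**Remark 4.2.** The bound on the test error has leading constant one and uses only the weights. It is informative when a positive fraction of the test margins are at least of order $\sigma_0$. The times covered can be polynomial: in Example 3.4 with $\sigma_0=np\log n\le1$ and $\theta=1$, we have $T(t)=\log(1+t)/\log n$.

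For the next result, let $a_i^\infty$ be the limiting fraction of class-$y_i$ neurons that are active on $x_i$. Call $i$ a *leave-one-out error* if gradient descent, run with the $i$-th term deleted from the loss, misclassifies $(x_i,y_i)$ at infinitely many steps.

**Theorem 4.3 (ReLU Networks in the Limit).** *Assume Conditions 3.1–3.3. The following hold for both classes $j$.*

- *For every fixed $\underline T>0$, (4.1) holds uniformly over all $t$ with $T(t)\ge\underline T$.*
- *The limiting stable rank is one plus the test error:*
$$\limsup_{t\to\infty}\big|\mathrm{sr}(W_j^{(t)})-1-\mathrm{Err}_j(W^{(t)})\big|=o_P(1).$$
*In the same sense, the test error tends to $\mathbb P(s\le0\mid y=j)$.*
- *The activation pattern identifies the leave-one-out errors:*
$$\frac1n\sum_{i=1}^n\Big|2(1-a_i^\infty)-\mathbb 1\{i\text{ is a leave-one-out error}\}\Big|=o_P(1).$$

**Remark 4.4.** In Example 3.5, let $z$ be uniform on $\{\pm e_1\}$ and let $y$ be its sign, flipped with probability $\pi<1/2$. The network overfits benignly, and its limiting stable rank is $1+\pi+o_P(1)$. In particular, with clean labels a ReLU network has limiting stable rank $1+o_P(1)$.

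**Theorem 4.5 (Leaky ReLU Networks).** *Let $\sigma(z)=\max\{\gamma z,z\}$ with fixed $\gamma\in(0,1)$. Take $m=n$, $d=n^5$, $\sigma_0=n^{-1/2}$ and $\eta=1$. There are distributions $\mathcal D^0,\mathcal D^1$ satisfying Conditions 3.1–3.3 with the following properties.*

- *With high probability, $\overline W=\lim_{t\to\infty}W^{(t)}/\log t$ exists. (Set $\overline W=0$ otherwise.) Its test error is $o_P(1)$ under $\mathcal D^0$ and $1/2+o_P(1)$ under $\mathcal D^1$.*
- *The total variation distance between the two laws of $\overline W$ tends to $0$. Hence, under one of the distributions, any estimate of the test error based on $\overline W$ is wrong by at least $1/5$ with probability at least $1/2-o(1)$.*
- *With ReLU in place of leaky ReLU, the limiting stable ranks are $1+o_P(1)$ and $3/2+o_P(1)$.*

**Comparison with previous work.** The closest work is Kou et al. (2023a). In our regime, their unspecified constant is replaced by an identity. The value $2$ in their orthogonal example corresponds to $1+\psi(0)$, the case in which no example carries information about another. Their bound needs less in other respects: it allows deterministic data, unequal norms, a small constant $np$, and arbitrarily small $\sigma_0$.

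Standard bounds do not track the test error here. Kou et al. showed that all training examples have asymptotically the same normalized margin, so counting support vectors gives nothing. The bound of Neyshabur et al. (2018) contains the product of the squared spectral norms divided by $n$ times the squared margin. Appendix D gives $\|W_j^{(t)}\|_2^2=\Theta(mn\tau_t^2)$ for large $t$, the output layer has squared norm $2/m$, and the margin is about $\tau_t$. That ratio is therefore of constant order even when the test error vanishes.

## 5 Overview of Proof Techniques

This section states the key lemmas for ReLU, under Conditions 3.1 and 3.2. The appendices contain the proofs.

### 5.1 Analysis of Decomposition Coefficients

We use the data-correlated decomposition of Kou et al. (2023a), which builds on Cao et al. (2022), without its normalization. Put $\chi_{j,r,i}^{(t)}=\mathbb 1\{\langle w_{j,r}^{(t)},x_i\rangle\ge0\}$. Then
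$$w_{j,r}^{(t)}=w_{j,r}^{(0)}+\sum_{i\le n}\rho_{j,r,i}^{(t)}x_i,\qquad \rho_{j,r,i}^{(t)}=jy_i\sum_{t'<t}\alpha_i^{(t')}\chi_{j,r,i}^{(t')}.$$
Set $\rho_{j,r,i}^{(t)}=0$ for $i>n$. With $b_{j,r,i}=\langle w_{j,r}^{(0)},x_i\rangle$ and $h_{j,r}^{(t)}=E\rho_{j,r}^{(t)}$, we have
$$\langle w_{j,r}^{(t)},x_i\rangle=b_{j,r,i}+\rho_{j,r,i}^{(t)}+h_{j,r,i}^{(t)}\qquad(i\le2n).\tag{5.1}$$

The first lemma is essentially due to Kou et al. We reprove it because we allow larger $\sigma_0$.

**Lemma 5.1 (Balanced margins).** *With high probability, for all $t$, $r$ and $i\le n$: $|q_i^{(t)}-\tau_t|\le3$, $\sum_{t'<t}\max_k\alpha_k^{(t')}\le C(1+\tau_t)$, and $\chi_{y_i,r,i}^{(t)}$ is nondecreasing in $t$.*

Now fix a class $j$ and drop it from the notation. Let $I=\{i\le n:y_i=j\}$. For $S\in[T(t),T(t+1))$, write $\chi_{ri}(S)$, $\rho_r(S)$ and $h_r(S)$ for the values at step $t$. For $i\in I$, define
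$$a_i(S)=\mathrm{avg}_r\,\chi_{ri}(S),\qquad v_{ri}(S)=\frac{\chi_{ri}(S)}{a_i(S)},\qquad u_{ri}(S)=\int_0^Sv_{ri}(S')\,dS' .$$
Extend $v_r$ and $u_r$ by zero outside $I$. Since all margins grow at the same rate, an example with fewer active neurons pushes each of them harder. The activation pattern therefore determines the coefficients.

**Lemma 5.2 (Coefficients from activations).** *With high probability, for all $r$ and $S\ge0$,*
$$\big|\rho_r(S)-(\sigma_0/\lambda)\,u_r(S)\big|_n\le C(1+S).$$

### 5.2 Analysis of Activation Pattern

Let $H_{ri}(S)=(b_{ri}+h_{ri}(S))/\sigma_0$. For a test point, $\sigma_0H_{ri}$ is the preactivation. For $i\in I$, the same is true up to and including the first activation, because $\rho_{ri}=0$ until then. By Lemma 5.1,
$$\chi_{ri}(S)=\mathbb 1\Big\{\max_{S'\le S}H_{ri}(S')\ge0\Big\}\qquad(i\in I).\tag{5.2}$$
In this sense an inactive neuron treats a training example as a test example.

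Lemma A.1 constructs i.i.d. standard normal variables $g_{ri}\approx b_{ri}/\sigma_0$, independent of the data. Write $s_i=s_j(x_i)$ and $\omega_i=\omega(x_i)$. For $i\in I$, define the ideal process
$$\chi_{ri}^*(S)=\mathbb 1\{g_{ri}+Ss_i^+\ge0\},\qquad v_{ri}^*(S)=\frac{\chi_{ri}^*(S)}{\Phi(Ss_i^+)},$$
again extended by zero. We measure the deviation from it by
$$R_r(S)=\frac1n\sum_{i\in I}\omega_i|v_{ri}(S)-v_{ri}^*(S)|,\qquad D_r(S)=\int_0^SR_r(S')\,dS'.$$

**Lemma 5.3 (Held-out preactivations).** *There are $\nu_{ri}>0$, not depending on $S$, with $\bar\nu:=\mathrm{avg}_r|\nu_r|_n=o_P(1)$, such that with high probability, for all $r$, $i\le2n$ and $S\ge0$,*
$$|H_{ri}(S)-g_{ri}-Ss_i|\le\omega_iD_r(S)+(1+S)\nu_{ri}.$$

The main difficulty is to make the error uniform over an infinite horizon. We use a maximal inequality for paths of bounded variation, and the fact that $v^*$ is a reverse martingale.

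**Lemma 5.4 (Stability of the activation pattern).** *Let $\overline T$ be fixed and finite, or let $\overline T=\infty$ and assume Condition 3.3. Then $\Delta_r:=\sup_{S\le\overline T}D_r(S)/(1+S)$ satisfies $\mathrm{avg}_r\Delta_r=o_P(1)$.*

### 5.3 Analysis of Stable Rank and Test Error

These lemmas show that the coefficient matrix is close to $\tau_tU^*$, where $U_{ri}^*=T^{-1}\int_0^Tv_{ri}^*(S)\,dS$ and $T=T(t)$. Given the data, the entries of $U^*$ with $i\in I$ are independent with mean one. Since $\mathbb E[v_{ri}^*(S)v_{ri}^*(S')]=1/\Phi(\max\{S,S'\}s_i^+)$,
$$\mathrm{Var}(U_{ri}^*)=\frac2{T^2}\int_0^T\frac{S\,dS}{\Phi(Ss_i^+)}-1=\psi(Ts_i).\tag{5.3}$$
The means determine the spectral norm, while the variances add to the Frobenius norm. The stable rank is thus one plus the average of $\psi(Ts_i)$. Applied to test points, Lemma 5.3 gives $yf/\sigma_0\approx Ts$, which leads to (4.1).

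A leaky ReLU neuron receives gradient from every example, so nothing is held out. In the model of Theorem 4.5, the law of the limiting weights depends on the signals only through two sums per class. Matching four moments then hides the test error.

## 6 Conclusion and Future Work

For two-layer ReLU networks on nearly-orthogonal data, the excess of the stable rank over one measures the test error. Leaky ReLU networks can lose this information entirely in the limit.

Our results are asymptotic, keep the output layer fixed, and require $\sigma_0\gg np$. We have not tested them numerically. The identity at infinite time uses Condition 3.3, which excludes data whose scores vanish, such as XOR clusters or pure noise. For such data we prove only Theorem 4.1, and determining the limit remains open. It would also be valuable to know whether a similar identity holds when all layers are trained.

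## References

- P. Bartlett and P. Long (2021). Failures of model-dependent generalization bounds for least-norm interpolation. *JMLR*.
- R. Bhattacharya and R. Ranga Rao (1976). *Normal Approximation and Asymptotic Expansions*. Wiley.
- L. Breiman (1996). Out-of-bag estimation. Technical report, UC Berkeley.
- Y. Cao, Z. Chen, M. Belkin and Q. Gu (2022). Benign overfitting in two-layer convolutional neural networks. *NeurIPS*.
- E. Collins, S. A. Bigdeli and S. Süsstrunk (2018). Detecting memorization in ReLU networks. arXiv:1810.03372.
- V. Feldman (2020). Does learning require memorization? A short tale about a long tail. *STOC*.
- S. Frei, G. Vardi, P. Bartlett, N. Srebro and W. Hu (2023a). Implicit bias in leaky ReLU networks trained on high-dimensional data. *ICLR*.
- S. Frei, G. Vardi, P. Bartlett and N. Srebro (2023b). Benign overfitting in linear classifiers and leaky ReLU networks from KKT conditions for margin maximization. *COLT*.
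- Z. Ji and M. Telgarsky (2020). Directional convergence and alignment in deep learning. *NeurIPS*.
- Y. Kou, Z. Chen and Q. Gu (2023a). Implicit bias of gradient descent for two-layer ReLU and leaky ReLU networks on nearly-orthogonal data. *NeurIPS*. arXiv:2310.18935.
- Y. Kou, Z. Chen, Y. Chen and Q. Gu (2023b). Benign overfitting in two-layer ReLU convolutional neural networks. *ICML*.
- K.-W. Lai, G. Wang, M. Tao and V. Muthukumar (2026). How does the ReLU activation affect the implicit bias of gradient descent on high-dimensional neural network regression? arXiv:2603.04895.
- M. Loftus (2026). Spectral signatures of data quality: eigenvalue tail index as a diagnostic for label noise in neural networks. arXiv:2603.27885.
- K. Lyu and J. Li (2020). Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*.
- C. Martin, T. Peng and M. Mahoney (2021). Predicting trends in the quality of state-of-the-art neural networks without access to training or testing data. *Nature Communications*.
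- B. Neyshabur, S. Bhojanapalli and N. Srebro (2018). A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. *ICLR*.
- M. Olson, A. Wyner and R. Berk (2018). Modern neural networks generalize on small data sets. *NeurIPS*.
- A. Sanyal, P. Torr and P. Dokania (2020). Stable rank normalization for improved generalization in neural networks and GANs. *ICLR*.
- S. Schechtman and N. Schreuder (2025). The late-stage training dynamics of (stochastic) subgradient descent on homogeneous neural networks. arXiv:2502.05668.
- N. Timor, G. Vardi and O. Shamir (2023). Implicit regularization towards rank minimization in ReLU networks. *ALT*.
- J. Town, E. Boursier, B. Lewis, M. Englert and R. Lazic (2026). Mildly overparameterized ReLU networks on orthogonal data: incremental learning and implicit bias. arXiv:2605.27097.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
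- X. Xu and Y. Gu (2023). Benign overfitting of non-smooth neural networks beyond lazy training. *AISTATS*.
- D. Yunis et al. (2024). Approaching deep learning through the spectral dynamics of weights. arXiv:2408.11804.

## Appendix A. Preliminary Lemmas

**Lemma A.1.** *There are a constant $\Omega\ge1$ and independent vectors $g_{j,r}\sim N(0,\mathrm{Id}_{2n})$, independent of the data, such that with high probability:*

1. *$\max|E_{ik}|\le p$, $\frac1n\sum_{i\le2n}\omega_i^2\le\Omega$, $\|E\|_2\le C\lambda$, and each class has at least $n/C$ training examples.*
2. *For all $j$ and $i\le n$, $\mathrm{avg}_r|b_{j,r,i}|\le1$ and $|\mathrm{avg}_r\chi_{j,r,i}^{(0)}-\frac12|\le\sqrt{\log n/m}$.*
3. *For all $j,r$, $|b_{j,r}|_n\le C$ and $|b_{j,r}/\sigma_0-g_{j,r}|_n\le C\lambda$.*

*Proof.* Item 1 follows from the conditions, Chebyshev's inequality, and $\|E\|_2\le\lambda(\frac1n\sum_i\omega_i^2+\|N\|_2)$.

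For item 2, given the data, the $b_{j,r,i}$ are i.i.d. in $r$, centered Gaussian, with $\mathbb E|b_{j,r,i}|\le0.8\sqrt{1+p}$. Apply Gaussian concentration, Hoeffding's inequality and a union bound.

For item 3, put $g_{j,r}=(\mathrm{Id}+E)^{-1/2}b_{j,r}/\sigma_0$ when $\mathrm{Id}+E$ is invertible, and draw it afresh otherwise. Given the data, these vectors are independent standard Gaussians. Each satisfies $|g_{j,r}|_n\le4$ except with probability $e^{-2n}$, and there are at most $2e^n$ of them. Finally, $\|(\mathrm{Id}+E)^{1/2}-\mathrm{Id}\|_2\le\|E\|_2$. ∎

From now on we work on this event with $n$ large. In particular $a_i(0)\ge2/5$ and $\lambda\le1$. Expectations over $g$ are taken given data satisfying item 1.

For $i,k\in I$, including $i=k$, define
$$\varepsilon_{ik}=\sup_{c,c'}\big|\mathrm{avg}_r\mathbb 1\{g_{ri}\ge c,\,g_{rk}\ge c'\}-\mathbb P(g_{1i}\ge c,\,g_{1k}\ge c')\big|.$$
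By Lemma F.2,
$$\mathbb E\,\varepsilon_{ik}^2\le C/m,\qquad\text{and hence}\qquad Z:=\frac1n\sum_{i\in I}\omega_i\varepsilon_{ii}=o_P(1).\tag{A.1}$$

**Verification of Example 3.4.** A union bound gives $\max|E_{ik}|\le p$ except with probability $4n^2p^2=o(1)$. Take $K(x,x')=p^{-1}\langle x,x'\rangle\mathbb 1\{|\langle x,x'\rangle|\le p\}$. On that event $N=0$. Since $\mathbb E[\langle x,x'\rangle\mid x]=0$, the quantity in Condition 3.2(c) is at most $p^{-1}p^2\to0$.

**Verification of Example 3.5.** Take $K=\langle z,z'\rangle$ and $\omega=\max\{1,\|z\|_2\}$. Parts (a) and (c) are immediate, and $\mathbb Ez=0$ gives the formula for $s$. We have
$$E_{ik}=\mu^2\langle z_i,z_k\rangle+\mu\big(\langle z_i,\xi_k\rangle+\langle\xi_i,z_k\rangle\big)+\big(\langle\xi_i,\xi_k\rangle-\mathbb 1\{i=k\}\big).$$
Sub-Gaussian and Bernstein tail bounds allow $p=C(\mu^2\log n+\sqrt{\log n/d})$. The middle matrix has expected squared Frobenius norm $O(\mu^2n^2/d)$. The last has spectral norm $O_P(\sqrt{n/d})$ (Vershynin, 2018, Theorem 4.6.1). Since $n\mu^2\le1$, we get $\|N\|_2=O_P((n\mu^4d)^{-1/2})$, which proves (b). If $\omega\le B$, the expectation in Condition 3.3 is at most $B\,\mathbb P(|s|\le B\delta)$, which gives the last claim.

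## Appendix B. Coefficient Analysis of ReLU

**Proof of Lemma 5.1.** We use induction on $t$, starting from $|q_i^{(0)}|\le1$. Suppose $|q_i^{(t)}-\tau_t|\le3$ for all $i$. Since $\log(1+e^q)$ is 1-Lipschitz, $\alpha_k^{(t)}\le e^6\alpha_i^{(t)}$ for all $i,k$. In one step, $\langle w_{j,r},x_i\rangle$ therefore changes by $jy_i\chi_{j,r,i}^{(t)}\alpha_i^{(t)}$, up to an error of at most $npe^6\alpha_i^{(t)}\le\alpha_i^{(t)}/10$.

The active neurons of class $y_i$ thus stay active. They form a fraction at least $2/5$ of that class, and each of their outputs rises by at least $0.9\alpha_i^{(t)}$. The outputs of its inactive neurons cannot fall. The outputs of class $-y_i$ rise by at most $0.1\alpha_i^{(t)}$. No output changes by more than $1.1\alpha_i^{(t)}$. Hence
$$\alpha_i^{(t)}/4\le q_i^{(t+1)}-q_i^{(t)}\le3\alpha_i^{(t)}.\tag{B.1}$$
In particular the margins stay at least $-1$. Using $e^{3\alpha}-1\le20\alpha$ for $\alpha\in[0,1]$, we obtain
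$$\theta/16\le e^{q_i^{(t+1)}}-e^{q_i^{(t)}}\le20\theta .$$
Summing over steps gives $1/16\le e^{q_i^{(t+1)}-\tau_{t+1}}\le20$, which closes the induction. Finally, (B.1) gives $\sum_{t'<t}\max_k\alpha_k^{(t')}\le4e^6(q_1^{(t)}-q_1^{(0)})\le C(1+\tau_t)$. ∎

It follows that $v_{ri}$ is zero before activation, and is nonincreasing with values in $[1,5/2]$ afterward.

**Proof of Lemma 5.2.** Let $S\in[T(t),T(t+1))$, and put $\hat h_{j',r,i}=\max_{t'\le t}|h_{j',r,i}^{(t')}|$. Bound the maximum by the sum of the absolute increments. Lemma 5.1 and $\lambda\tau_t\le S$ then give
$$|\hat h_{j',r}|_n\le\|E\|_2\sum_{t'<t}\max_k\alpha_k^{(t')}\le C\lambda(1+\tau_t)\le C(1+S).\tag{B.2}$$

*Examples of class $-j$.* By (5.1), the nonpositive coefficient $\rho_{ri}$ changes only when $|\rho_{ri}|\le|b_{ri}|+\hat h_{j,r,i}$, and then by at most $1$. So $|\rho_{ri}^{(t)}|\le|b_{ri}|+\hat h_{j,r,i}+1$. These coordinates contribute at most $C(1+S)$.

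*Examples of class $j$.* Let $\bar\rho_i^{(t')}=\mathrm{avg}_r\rho_{ri}^{(t')}$. For $i\in I$, we have $\sigma(\rho_{j,r,i})=\rho_{j,r,i}$ and $\sigma(\rho_{-j,r,i})=0$. Since $\sigma$ is 1-Lipschitz, (5.1) and Lemmas A.1 and 5.1 give
$$\max_{t'\le t}|\bar\rho_i^{(t')}-\tau_{t'}|\le\ell_i:=5+\sum_{j'=\pm1}\mathrm{avg}_r\hat h_{j',r,i}.$$
By (B.2), $|\ell|_n\le C(1+S)$. Each increment of $\bar\rho_i$ equals $\alpha_ia_i$, so
$$\rho_{ri}^{(t)}-\frac{\sigma_0}\lambda u_{ri}(T(t))=\sum_{t'<t}v_{ri}(T(t'))\Big[(\bar\rho_i^{(t'+1)}-\tau_{t'+1})-(\bar\rho_i^{(t')}-\tau_{t'})\Big].$$
Summation by parts bounds the absolute value by $2\ell_i\max v_{ri}\le5\ell_i$. Replacing $T(t)$ by $S$ changes the left side by at most $\frac52(\tau_{t+1}-\tau_t)\le\frac52$. ∎

## Appendix C. Activation Pattern of ReLU

**Proof of Lemma 5.3.** Write $\mathbf s=(s_i)_{i\le2n}$ and let $\mathbf 1_I$ be the indicator vector of $I$. Since $E/\lambda=K/n+N$,
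$$\begin{aligned}H_r(S)-g_r-S\mathbf s={}&\frac Kn\int_0^S(v_r-v_r^*)+\Big(\frac{b_r}{\sigma_0}-g_r\Big)+\frac E{\sigma_0}\Big(\rho_r(S)-\frac{\sigma_0}\lambda u_r(S)\Big)\\&+\int_0^SNv_r+\int_0^S\frac Kn(v_r^*-\mathbf 1_I)+S\Big(\frac Kn\mathbf 1_I-\mathbf s\Big).\end{aligned}$$
We bound the six terms in order.

1. The $i$-th coordinate is at most $\omega_iD_r(S)$ in absolute value, by Condition 3.2(a).

2. This term does not depend on $S$, and its $|\cdot|_n$-norm is at most $C\lambda$.

3. For a vector $e$ supported on $[n]$, $|(Ee)_i|\le np|e|_n$. By Lemma 5.2, every coordinate is at most $C(1+S)np/\sigma_0$.

4. The $i$-th coordinate is at most $S\sup_{S'}|(Nv_r(S'))_i|$. The path $v_r$ has finitely many jumps, and each coordinate, started from zero, has total variation at most $5$. By Lemma F.1, the vector of suprema has $|\cdot|_n$-norm at most $C\|N\|_2\log n$.

5. Let $\mathcal G_S$ be generated by $\chi_{rk}^*(S'')$ for $S''\ge S$ and $k\in I$. For $S'\le S$,
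$$\mathbb E[\chi_{rk}^*(S')\mid\mathcal G_S]=\chi_{rk}^*(S)\,\frac{\Phi(S's_k^+)}{\Phi(Ss_k^+)}.$$
So $v_r^*$ is a reverse martingale with right-continuous paths. The coordinates of $v_r^*(0)$ in $I$ are independent, with mean and variance one. Doob's $L^2$ inequality gives
$$\mathbb E\sup_{S'\ge0}\Big(\frac Kn(v_r^*(S')-\mathbf 1_I)\Big)_i^2\le\frac4{n^2}\sum_{k\in I}K_{ik}^2\le\frac{4\Omega\omega_i^2}n .$$

6. Given $x_i$, the variables $K_{ik}\mathbb 1\{y_k=j\}$ with $k\ne i$ are i.i.d. with mean $s_i$. The term $k=i$ is at most $\omega_i^2$. Condition 3.2(a) gives $\mathbb E|\frac Kn\mathbf 1_I-\mathbf s|_n^2=O(1/n)$, where this expectation is over the data.

In each of items 2–6, the $i$-th coordinate is bounded by $1+S$ times a quantity that does not depend on $S$. Let $\nu_{ri}$ be the sum of these five quantities. The estimates above show that $\bar\nu=o_P(1)$. ∎

**Proof of Lemma 5.4.** Let $e_{ri}=|\chi_{ri}-\chi_{ri}^*|$ and $M_r=\frac1n\sum_{i\in I}\omega_ie_{ri}$. A bar denotes the average over $r$. We have $a_i\ge2/5$, $\Phi(Ss_i^+)\ge1/2$ and $|a_i-\Phi(Ss_i^+)|\le\bar e_i+\varepsilon_{ii}$. Therefore
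$$|v_{ri}-v_{ri}^*|\le\min\Big\{\tfrac52,\ \tfrac52e_{ri}+5\bar e_i+5\varepsilon_{ii}\Big\}.\tag{C.1}$$

**Part 1: finite horizon.** Fix $T_\star<\infty$ and let $S\le T_\star$. The bound in Lemma 5.3 is nondecreasing in $S$. By (5.2), $e_{ri}(S)=1$ thus implies
$$|g_{ri}+Ss_i^+|\le\omega_iD_r(S)+(1+T_\star)\nu_{ri}.\tag{C.2}$$

Since $D_r$ depends on $g$, we need an anti-concentration bound that is uniform in the width. For fixed $r$ and $S$, let
$$A(\zeta)=\frac1n\sum_{i\in I}\omega_i\mathbb 1\{|g_{ri}+Ss_i^+|\le\omega_i\zeta\}.$$
For deterministic $\zeta$, its mean is at most $\Omega\zeta$ and its variance is at most $\Omega/n$. Also, $A$ is nondecreasing and at most $\Omega$. Rounding $\zeta$ up to a power of two shows that, for all $\zeta\ge0$ simultaneously,
$$A(\zeta)\le2\Omega\zeta+Y_r(S),\qquad Y_r(S):=\frac\Omega n+\sum_{l=0}^{\lceil\log_2n\rceil}|A(2^{-l})-\mathbb EA(2^{-l})|.$$
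Here $\mathbb EY_r(S)\le C\log n/\sqrt n$.

Apply this with $\zeta=D_r(S)+\sqrt{\bar\nu}$. The indices with $(1+T_\star)\nu_{ri}>\sqrt{\bar\nu}$ contribute at most $(1+T_\star)\sqrt\Omega\,|\nu_r|_n/\sqrt{\bar\nu}$ to $M_r$, by Cauchy–Schwarz. Using $\omega_i\ge1$ for the other indices, (C.2) and (C.1) give
$$\bar M(S)\le2\Omega\bar D(S)+\bar Y(S)+C(1+T_\star)\sqrt{\bar\nu},\qquad \bar R(S)\le\tfrac{15}2\bar M(S)+5Z .$$
Both $\int_0^{T_\star}\bar Y$ and $\bar Y(T_\star)$ are $o_P(1)$. Since $\bar D(S)=\int_0^S\bar R$, Grönwall's inequality yields
$$\bar D(T_\star)=o_P(1),\qquad\bar M(T_\star)=o_P(1).\tag{C.3}$$
This proves the lemma for finite $\overline T$.

**Part 2: infinite horizon.** Fix a small $\delta>0$. Put $\zeta=\delta/(400\Omega)$, and choose $T_\star\ge1$ with $\Omega\,\Phi(-2\delta T_\star)\le\zeta^2/2$. Let $I^0=\{i\in I:|s_i|\le2\delta\omega_i\}$. By Condition 3.3 and Chebyshev's inequality,
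$$\frac1n\sum_{i\in I^0}\omega_i\le\frac\delta3+o_P(1).\tag{C.4}$$

Let $B_r$ consist of the $i\in I$ for which $e_{ri}(T_\star)=1$, or $\nu_{ri}>\delta/2$, or $g_{ri}<-2\delta T_\star$. Its weight $\kappa_r=\frac1n\sum_{i\in B_r}\omega_i$ satisfies
$$\bar\kappa\le\bar M(T_\star)+2\sqrt\Omega\,\bar\nu/\delta+\Omega\,\Phi(-2\delta T_\star)+Z\le\zeta^2$$
with high probability. Call $r$ *good* if $\kappa_r\le\zeta$ and $D_r(T_\star)\le\zeta$. By (C.3) and Markov's inequality, with high probability at most a fraction $2\zeta$ of the neurons are not good.

*Claim. If $D_r(S')\le\delta S'$ for all $S'\in[T_\star,S]$, then $e_{ri}(S)=0$ for all $i\in I\setminus(I^0\cup B_r)$.*

The two indicators agree at $T_\star$. If both equal $1$, they stay equal to $1$. Otherwise $g_{ri}+T_\star s_i^+<0$. Since $g_{ri}\ge-2\delta T_\star$ and $i\notin I^0$, this forces $s_i<-2\delta\omega_i$ and $g_{ri}<0$. So $\chi_{ri}^*$ is identically zero. For $S'\in[T_\star,S]$, Lemma 5.3 gives
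$$H_{ri}(S')<-2\delta\omega_iS'+\delta\omega_iS'+\delta S'\le0 .$$
By (5.2), $\chi_{ri}(S)=0$ as well. This proves the claim.

Suppose some good neuron reaches $D_r(S)=\delta S$ at a time $S\ge T_\star$, and let $S_1$ be the first such time. On $[T_\star,S_1]$ the claim applies to every good neuron. Use the first bound in (C.1) on $I^0$ and the second elsewhere. With (C.4), every good $r$ satisfies, on this interval,
$$R_r(S)\le\tfrac56\delta+\tfrac52\zeta+5(\zeta+2\zeta\Omega)+o_P(1)\le0.9\,\delta .$$
The error term does not depend on $r$ or $S$, so the last inequality holds on a single event of high probability. Then $D_r(S_1)\le\zeta+0.9\,\delta(S_1-T_\star)<\delta S_1$, a contradiction.

Thus $\Delta_r\le\delta$ for good neurons, while $\Delta_r\le\frac52\Omega$ for all neurons. Hence $\mathrm{avg}_r\Delta_r\le2\delta$ with high probability. Since $\delta$ can be arbitrarily small, the lemma follows. ∎

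## Appendix D. Stable Rank and Test Error of ReLU Networks

In this section $\overline T$ is as in Lemma 5.4, $\underline T>0$ is fixed, and $T=T(t)$.

**Lemma D.1.** *Uniformly over $\underline T\le T\le\overline T$,*
$$\mathrm{sr}(W_j^{(t)}-W_j^{(0)})=1+\mathbb E[\psi(Ts)\mid y=j]+o_P(1).$$

*Proof.* Let $X\in\mathbb R^{n\times d}$ be the matrix of training inputs. Write $X=(XX^\top)^{1/2}O$. The rows of $O$ are orthonormal, and $\|X-O\|_2\le\|E\|_2\le C\lambda$.

Let $U$ be the $m\times n$ matrix with entries $u_{ri}(T)/T\in[0,5/2]$. By Lemma 5.2, its $r$-th row differs from $\rho_r^{(t)}/\tau_t$ by at most $C(1+1/\underline T)\lambda/\sigma_0=o(1)$ in $|\cdot|_n$. Hence, uniformly over all $T\ge\underline T$ and without Condition 3.3,
$$\big\|(W_j^{(t)}-W_j^{(0)})/\tau_t-UO\big\|_F=o_P(\sqrt{mn}).\tag{D.1}$$
For $T\le\overline T$, Lemma 5.4 gives
$$\|U-U^*\|_F^2\le\tfrac52mn\,\bar D(T)/T=o_P(mn).\tag{D.2}$$

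Let $Q=m^{-1}U^{*\top}U^*$, restricted to $I\times I$. By (5.3),
$$\mathbb EQ=\mathbf 1\mathbf 1^\top+\mathrm{diag}(\psi(Ts_i)).$$
Each $U_{ri}^*$ is a nondecreasing function of $g_{ri}$ with values in $[0,2]$. Writing it as an integral of indicators of half-lines gives $|Q_{ik}-\mathbb EQ_{ik}|\le4\varepsilon_{ik}$ for every $T$. By (A.1), the trace and the Frobenius norm of $Q-\mathbb EQ$ are $O_P(n/\sqrt m)$, uniformly in $T$. Since $0\le\psi\le1$,
$$\mathrm{tr}\,Q=|I|+\sum_{i\in I}\psi(Ts_i)+o_P(n),\qquad\|Q\|_2=|I|+o_P(n).$$
With (D.1), (D.2) and $|I|\ge n/C$, the stable rank equals $1+|I|^{-1}\sum_{i\in I}\psi(Ts_i)+o_P(1)$.

Given the labels, the scores $(s_i)_{i\in I}$ are i.i.d. with the law of $s$ given $y=j$. The functions $\psi(T\,\cdot)$ are monotone with values in $[0,1]$. So Lemma F.2 replaces the average by its expectation, uniformly in $T$. ∎

**Lemma D.2.** *Define*
$$\beta(x,y)=\sup_{t:\,T(t)\le\overline T}\frac{|yf(W^{(t)},x)/\sigma_0-T(t)\,s_y(x)|}{1+T(t)}.$$
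*For every fixed $\zeta>0$, $\mathbb P_{(x,y)}(\beta>\zeta)=o_P(1)$.*

*Proof.* Let $i>n$ and $\Lambda(c)=\mathbb E\,\sigma(g+c)$ for $g\sim N(0,1)$. Let $L_{j,i}$ be the $L^1$ distance between $\Phi$ and the empirical distribution function of $(g_{j,r,i})_r$. Then $\mathbb EL_{j,i}\le m^{-1/2}\int\sqrt{\Phi(1-\Phi)}=o(1)$. Since $\sigma$ is 1-Lipschitz, Lemma 5.3 gives, for both classes $j$,
$$\big|F_j(W_j^{(t)},x_i)/\sigma_0-\Lambda(Ts_j(x_i))\big|\le L_{j,i}+(1+T)\,\mathrm{avg}_r(\omega_i\Delta_{j,r}+\nu_{j,r,i}).$$
The function $\Lambda$ is 1-Lipschitz and satisfies $\Lambda(c)-\Lambda(-c)=c$. Therefore
$$\beta(x_i,y_i)\le|s_{+1}(x_i)+s_{-1}(x_i)|+\sum_j\Big(L_{j,i}+\mathrm{avg}_r(\omega_i\Delta_{j,r}+\nu_{j,r,i})\Big).$$
The average over $i>n$ is $o_P(1)$, by Condition 3.2(c) and Lemmas 5.3 and 5.4. These points are fresh examples, independent of training. So the total expectation of $\min\{\beta,1\}$ tends to zero, and Markov's inequality finishes the proof. ∎

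**Proof of Theorem 4.1.** By Lemma 5.1, all training margins are at least $\underline T\sigma_0/\lambda-3$, which is positive for large $n$. Since $\psi$ is bounded and Lipschitz and $\overline T$ is finite, Lemma D.2 lets us replace $Ts$ by $yf/\sigma_0$ in Lemma D.1. This proves (4.1). The error bound follows from $\psi(z)\ge\mathbb 1\{z\le0\}$.

For the last claim, each column $i\in I$ of $U$ has mean exactly $1$ and entries in $[0,1/a_i(0)]$. By Lemma A.1,
$$\|U\|_2^2\ge m|I|,\qquad\|U\|_F^2\le(2+o(1))\,m|I| .$$
By (D.1), $\mathrm{sr}(W_j^{(t)}-W_j^{(0)})\le2+o_P(1)$ for all $T\ge\underline T$, and with high probability $\|W_j^{(t)}-W_j^{(0)}\|_2\to\infty$. The fixed matrix $W_j^{(0)}$ is then negligible:
$$\mathrm{sr}(W_j^{(t)})-\mathrm{sr}(W_j^{(t)}-W_j^{(0)})\to0\qquad(t\to\infty).\tag{D.3}$$
∎

**Proof of Theorem 4.3.** Take $\overline T=\infty$. Condition 3.3 and $\omega\ge1$ give $\mathbb P(|s|\le\delta)\le\delta/6+o(1)$. If $|s|>\delta$ and $\beta\le\zeta$, then for all $T\ge\underline T$,
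$$\Big|\frac{yf(W^{(t)},x)}{\sigma_0Ts}-1\Big|\le\frac{\zeta(1+1/\underline T)}\delta .\tag{D.4}$$
Since $\psi$ is continuous with finite limits at $\pm\infty$, $\sup_z|\psi(cz)-\psi(z)|\to0$ as $c\to1$. Let $n\to\infty$, then $\zeta\to0$, then $\delta\to0$. Lemmas D.1 and D.2 give the first claim.

When the right side of (D.4) is below $1$, $yf$ and $s$ have the same sign. So $\mathrm{Err}_j(W^{(t)})=\mathbb P(s\le0\mid y=j)+o_P(1)$ uniformly over $T\ge\underline T$. For fixed $n$, dominated convergence gives $\mathbb E[\psi(Ts)\mid y=j]\to\mathbb P(s\le0\mid y=j)$ as $T\to\infty$. Lemma D.1 and (D.3) give the second claim.

For the third, $a_i^\infty$ exists by monotonicity. Both $v_r(S)$ and $v_r^*(S)$ converge, so $\lim_SR_r(S)=\lim_SD_r(S)/S\le\Delta_r$. Their nonzero entries are at least $1$, so $e_{ri}\le|v_{ri}-v_{ri}^*|$. Hence
$$\frac1n\sum_{i\in I}\Big|a_i^\infty-1+\tfrac12\mathbb 1\{s_i\le0\}\Big|\le\mathrm{avg}_r\Delta_r+Z=o_P(1).$$
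The run without example $i$ satisfies the conditions with sample size $n-1$, the same $\theta$, $K$ and $\omega$, and scale $\lambda(n-1)/n$. For that run $(x_i,y_i)$ is a fresh example. By Lemma D.2 and (D.4), with probability $1-o(1)$ it is a leave-one-out error exactly when $s_{y_i}(x_i)\le0$. This probability is the same for every $i$, so Markov's inequality completes the proof. ∎

## Appendix E. Limiting Weights of Leaky ReLU Networks

**Proof of Theorem 4.5.**

*The distributions.* Let $y$ be uniform on $\{\pm1\}$ and $x=n^{-1}yVe_1+\xi$, where $V$, $y$ and $\xi\sim N(0,\mathrm{Id}/d)$ are independent. Fix a small $c_0>0$.

Under $\mathcal D^1$, $V$ is an equal mixture of the uniform laws on $[-2c_0,-c_0]$ and $[1,2]$. To obtain $\mathcal D^0$, first reflect the negative component to $[c_0,2c_0]$. This changes the first four moments by $O(c_0)$. Then add to the density on $[1,2]$ the polynomial of degree at most four that has integral zero and restores these moments. It exists and is $O(c_0)$ on $[1,2]$, because the Gram matrix of $1,v,\dots,v^4$ on $[1,2]$ is invertible. For small $c_0$ the result is a density.

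The two laws have the same first four moments and a positive mean. They have $\mathbb P(V<0)=0$ and $1/2$ respectively. Both are instances of Example 3.5 with $\mu=1/n$, and $s=\frac12V\,\mathbb EV$ is bounded away from zero. So Conditions 3.1–3.3 hold, and Theorem 4.3 gives the third claim.

*The limit.* We repeat the induction of Lemma 5.1 with the hypothesis $|q_i^{(t)}-\tau_t|\le B:=\log(20/\gamma^2)$, starting from $|q_i^{(0)}|\le2$. The cross terms are at most $npe^{2B}\alpha_i\le\gamma\alpha_i/2$. So each $jy_i\langle w_{j,r},x_i\rangle$ increases by between $\gamma\alpha_i/2$ and $3\alpha_i/2$, and $q_i$ increases by between $\gamma^2\alpha_i$ and $3\alpha_i$. Then $e^{q_i}$ increases by between $\gamma^2\theta/9$ and $20\theta$, which closes the induction.

It follows that $A_i^{(t)}=\sum_{t'<t}\alpha_i^{(t')}$ diverges, and eventually $\langle w_{j,r},x_i\rangle$ has sign $jy_i$. Let $\Gamma_j$ be the diagonal matrix with entry $1$ where $y_i=j$ and $-\gamma$ elsewhere. As $t\to\infty$ with $n$ fixed,
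$$w_{j,r}^{(t)}=X^\top\Gamma_jA^{(t)}+O(1),\qquad q^{(t)}=GA^{(t)}+O(1),\qquad G=\sum_j\Gamma_jXX^\top\Gamma_j .$$
The matrix $G$ is positive definite and $q^{(t)}=\mathbf 1\log t+O(1)$. Thus every row of $W_j^{(t)}/\log t$ converges to
$$\bar w_j=X^\top\Gamma_jG^{-1}\mathbf 1.\tag{E.1}$$

*The test error.* The absolute row sums of $G-(1+\gamma^2)\mathrm{Id}$ are at most $2np$. So the entries of $G^{-1}\mathbf 1$ are uniformly $(1+\gamma^2)^{-1}+o(1)$. For a fresh example, with high probability $n^2\langle x_i,x\rangle=y_iV_i\,yV+o(1)$ uniformly in $i$. By the law of large numbers,
$$n\langle\bar w_j,x\rangle=jyV\,\frac{(1+\gamma)\,\mathbb EV}{2(1+\gamma^2)}+o_P(1).$$
Hence $yf(\overline W,x)$ has the sign of $V$ with probability $1-o(1)$. This proves the first claim.

*Indistinguishability.* Since $\overline W$ is given by (E.1) with high probability, it suffices to compare the two laws of $(\bar w_{+1},\bar w_{-1})$.

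Fix the labels. Let $O\in\mathbb R^{n\times n}$ be orthogonal, block diagonal with respect to the two classes, and satisfy $O\mathbf 1=\mathbf 1$. It commutes with both $\Gamma_j$, so replacing $X$ by $OX$ leaves (E.1) unchanged. It also preserves the law of the noise matrix. Any two signal vectors $(V_i)_{i\le n}$ with the same sum and sum of squares within each class are related by such an $O$. Therefore the law of (E.1), given the labels and signals, depends only on the labels and the two vectors
$$\sum_{i\le n:\,y_i=j}(V_i,V_i^2),\qquad j=\pm1,$$
and this dependence is the same under both distributions.

Given the labels, these vectors are independent sums of i.i.d. bounded terms, with at least $n/3$ terms each with high probability. The terms have the same mean and covariance under $\mathcal D^0$ and $\mathcal D^1$. A sum of two terms has a density, because $(v,v')\mapsto(v+v',v^2+v'^2)$ has nonzero Jacobian almost everywhere. By Lemma F.3, the two laws of each sum approach the same Gaussian law in total variation. The data processing inequality shows that the total variation distance between the two laws of (E.1) tends to zero.

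Finally, an estimate that is within $1/5$ of the test error identifies the distribution by comparison with $1/4$, up to an event of probability $o(1)$. The two error probabilities of any such test sum to at least $1-o(1)$. This proves the second claim. ∎

## Appendix F. Auxiliary Lemmas

The first lemma adapts the dyadic argument of the Rademacher–Menshov inequality.

**Lemma F.1.** *Let $n\ge2$, and let $v^0=0,v^1,\dots,v^L\in\mathbb R^n$ satisfy $\sum_l|v_k^{l+1}-v_k^l|\le V$ for every coordinate $k$. For any $A\in\mathbb R^{2n\times n}$, the vector with coordinates $\max_l|(Av^l)_i|$ has $|\cdot|_n$-norm at most $CV\|A\|_2\log n$.*

*Proof.* Join the points by a polygonal path, parametrized on $[0,1]$ at constant $\ell_1$ speed. Its $\ell_1$ length is at most $Vn$. For $0\le l\le\lceil\log_2n\rceil$, let $\delta_{l,1},\dots,\delta_{l,2^l}$ be its increments over the dyadic intervals of length $2^{-l}$. Then
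$$\sum_a\|A\delta_{l,a}\|_2^2\le\|A\|_2^2\sum_k\Big(\sum_a|(\delta_{l,a})_k|\Big)^2\le nV^2\|A\|_2^2 .$$
Every point of the path is a sum of at most one increment from each level, plus a remainder of $\ell_1$ norm at most $V$. The $i$-th maximum is therefore at most
$$\sum_l\Big(\sum_a(A\delta_{l,a})_i^2\Big)^{1/2}+V\|A\|_2 .$$
Take the $|\cdot|_n$-norm and apply the triangle inequality. ∎

**Lemma F.2** (Vershynin, 2018, Theorem 8.3.23, with the bounded differences inequality). *Let $P_m$ be the empirical measure of $m$ i.i.d. draws from $P$. If $\mathcal C$ is the class of half-lines in $\mathbb R$ or of upper quadrants in $\mathbb R^2$, then $\mathbb E\sup_{A\in\mathcal C}|P_m(A)-P(A)|^2\le C/m$ for an absolute constant $C$.*

**Lemma F.3** (Prokhorov's central limit theorem in total variation; see Bhattacharya and Ranga Rao, 1976, Section 19). *Let $\xi_1,\xi_2,\dots$ be i.i.d. bounded random vectors with covariance $\Sigma$, and suppose the sum of some fixed number of them has a density. Then the law of $k^{-1/2}\sum_{i\le k}(\xi_i-\mathbb E\xi_i)$ converges to $N(0,\Sigma)$ in total variation as $k\to\infty$.*
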